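# Optimal Online Budgeted Bidding without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Maehara et al. formulated bidding for brand advertising as online submodular maximization under a knapsack constraint. For small prices they proved a competitive ratio of about $(1+\kappa)\lambda$, where $\kappa$ is the curvature and $\lambda=\log(Ue/L)$. Their theorem requires every marginal efficiency in the input to lie in a known interval $[L,U]$ with $L>0$, so the objective must be monotone.

In this study, we require these bounds only inside one optimal solution, and we allow any normalized nonnegative submodular objective. We determine the optimal competitive ratio of this problem in the limit of small prices. If the monotonicity ratio is known to be at least $m\in[0,1]$, the optimum is $(\lambda+1)^2/(\lambda+m)$ for randomized algorithms and $(\lambda+1)/m$ for deterministic ones. Thus, with randomization, giving up monotonicity costs only the additive term $1+1/\lambda$. For monotone objectives with a known curvature bound $\kappa$, the same weak assumption gives a deterministic second-price bidder whose ratio tends to $\lambda+\kappa$.

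## 1 Introduction

**Background and Motivation.** An advertiser in a real-time bidding system must accept or reject impressions as they arrive, within a fixed budget. [Maehara *et al.*, 2018] modeled the effect of brand advertising by a monotone submodular function $f$. They assumed that each price is at most an $\epsilon$ fraction of the budget, and that the marginal value per unit price of *every* impression with respect to *every* set lies in $[L,U]$. Their main theorem gives the competitive ratio $(1+\kappa+O(\epsilon))\lambda$, where

$$\lambda=\log(Ue/L).$$

[Sadeghi *et al.*, 2019] obtained $\lambda+\kappa$ for a fractional version, again for monotone objectives with efficiency bounds on all items.

The efficiency assumption is restrictive, as Maehara et al. themselves point out. One heavily exposed user can make $L$ exponentially small, even if no good solution uses that user twice. The assumption also excludes *wear-out*, in which excessive repetition harms a brand. We ask what can be guaranteed when only the impressions of an optimal solution are known to be reasonably priced.

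**Contributions.** Throughout, $f$ is nonnegative and submodular with $f(\emptyset)=0$, and the efficiency bounds are assumed only inside one optimal solution. The parameter $m$ is a known lower bound on the monotonicity ratio. The value $m=1$ means that $f$ is monotone, and $m=0$ is no restriction.

- We give a randomized algorithm with competitive ratio $(1+O(\sqrt{\epsilon\log(1/\epsilon)}))\rho^*$ for $\epsilon\le1/4$, where
$$\rho^*=\frac{(\lambda+1)^2}{\lambda+m}.$$
A variant has ratio $16\rho^*$ with no small-price assumption. The main algorithm can also bid in second-price auctions, provided that prices are announced afterwards (Section 3).
- We give a bidder that learns prices only when it wins. As $\epsilon\to0$, it achieves $\lambda+\kappa$ deterministically for monotone objectives of curvature at most $\kappa$, $(\lambda+1)/m$ deterministically for $m>0$, and $\lambda+O(1)$ with randomization for $m=0$ (Section 3.2).
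- We prove that no randomized algorithm beats $\rho^*$, and no deterministic algorithm beats $(\lambda+1)/m$, for any $L$, $U$, $m$ and $\epsilon$ (Section 4).

## 2 Problem Formulation

### 2.1 General Framework

Impressions $V=\{1,2,\dots\}$ arrive in an adversarial order, and their number is finite but unknown. We scale the budget to $1$. Impression $j$ has a price $c_j\in(0,1]$, and $c(X)=\sum_{j\in X}c_j$. The problem is

$$\text{maximize } f(X)\quad\text{subject to } c(X)\le1. \tag{2.1}$$

An algorithm may evaluate $f$ on sets of impressions that have arrived, and its decisions are irrevocable. It has *competitive ratio* $\Gamma$ if $\mathrm{OPT}\le\Gamma\,\mathbb E f(X)$ on every admissible input fixed in advance.

In the *known-price* problem, $c_j$ is revealed on arrival. In the *bid optimization* problem, the algorithm first submits a bid. It obtains $j$, paying $c_j$, if the bid is at least $c_j$.

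### 2.2 Objective Function

We write $f(A|X)=f(A\cup X)-f(X)$. The function $f$ is nonnegative and submodular, and $f(\emptyset)=0$. Following [Iyer, 2015; Mualem and Feldman, 2022], we call $f$ *$m$-monotone* if $f(Y)\ge mf(X)$ whenever $X\subseteq Y$. We put $\mu=1-m$. A monotone $f$ has *curvature* at most $\kappa\in[0,1]$ if $f(j|X)\ge(1-\kappa)f(j)$ for all $j\notin X$.

For example, the recall objective of [Maehara *et al.*, 2018] is

$$f_0(X)=\sum_u\int\Big(1-\prod_{j\in X_u}(1-\phi_j(t))\Big)dt,$$

where $X_u$ is the part of $X$ shown to user $u$, and $\phi_j$ is the forgetting curve of $j$. Wear-out can be modeled by subtracting a penalty $b_{ij}\ge0$ for each pair $\{i,j\}\subseteq X$. The result is submodular. If the total penalty never exceeds $\mu f_0(X)$, it is also nonnegative and $m$-monotone by the next proposition.

### 2.3 Properties of the Objective Function

**Proposition 1.** If $mH\le f\le H$ for a nonnegative monotone function $H$, then $f$ is nonnegative and $m$-monotone.

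*Proof.* For $X\subseteq Y$, we have $f(Y)\ge mH(Y)\ge mH(X)\ge mf(X)\geq 0$. □

We use two known facts about random sets.

**Lemma 2.**

(a) [Buchbinder *et al.*, 2014; Mualem and Feldman, 2022] Let $f$ be nonnegative, submodular and $m$-monotone. If a random set $R$ contains each element with probability at most $p$, with arbitrary correlations, then $\mathbb Ef(T\cup R)\ge(1-\mu p)f(T)$ for every fixed $T$.

(b) [Feige *et al.*, 2011] Let $g$ be submodular on subsets of $C$. If $R\subseteq C$ contains each element independently with probability $p$, then $\mathbb Eg(R)\ge(1-p)g(\emptyset)+pg(C)$.

## 3 Algorithm

We first treat known prices (Section 3.1), and then bidding (Section 3.2).

### 3.1 Online Knapsack Constrained Submodular Maximization Problem

We use the following conditions, with known parameters $\epsilon$ and $0<L\le U$.

- **(A1)** $c_j\le\epsilon$ for all $j$.
- **(A2)** Some optimal solution $X^*$ satisfies $L\le f(j|T)/c_j\le U$ for all $j\in X^*$ and $T\subseteq X^*\setminus\{j\}$.

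The assumption of Maehara et al. is (A2) with $V$ in place of $X^*$. The difference can be large. Take $k$ users with $r$ impressions each, all of price $1/k$, and let every $\phi_j$ equal $1/2$ on $[0,1]$ and $0$ elsewhere. Their assumption needs $U/L\ge2^{r-1}$, whereas (A2) holds with $U=L$.

By telescoping, (A2) implies

$$f(T)\ge Lc(T)\ \text{ for all }T\subseteq X^*,\qquad f(X^*)\le U. \tag{3.1}$$

This subsection uses only (3.1).

For a parameter $\beta\in(0,1]$, define

$$\Lambda=\frac\lambda\beta,\qquad p=\frac1{\Lambda+1},\qquad \tau=(1-p)(1-\mu p)L,\qquad \Psi(z)=\tau\max\{1,e^{\Lambda z-1}\}.$$

The threshold $\Psi$ is a rescaling of the one in [Zhou *et al.*, 2008]. Algorithm 1 assigns to each impression a probability $x_j\le p$. Let $R$ contain each $j$ independently with probability $x_j$, and let $R_j=R\cap\{1,\dots,j-1\}$. The expectation in line 3 is unconditional, so the numbers $x_j$ are deterministic.

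> **Algorithm 1** (known prices)
>
> 1. $X=\emptyset$, $z_0=0$.
> 2. **for** $j=1,2,\dots$ **do**
> 3. &emsp;$w_j=\mathbb Ef(j|R_j)$.
> 4. &emsp;Let $x_j$ be the largest $t\in[0,p]$ with $z_{j-1}+c_jt\le\beta$ and $c_j\Psi(z_{j-1}+c_jt)\le w_j$. If there is none, let $x_j=0$.
> 5. &emsp;$z_j=z_{j-1}+c_jx_j$. Put $j$ in $R$ with probability $x_j$.
> 6. &emsp;**if** $j\in R$, $c(X)+c_j\le1$ and $f(j|X)\ge0$ **then** add $j$ to $X$.
> 7. **return** $X$

**Theorem 3.** Let $f$ be $m$-monotone and assume (A2).

(i) Assume (A1) with $\epsilon\le1/4$, and put $\beta=1-\epsilon-\sqrt{\epsilon\log(1/\epsilon)}$. Then Algorithm 1 has competitive ratio at most
$$\frac{\rho^*}{\beta(1-\sqrt\epsilon)}=\Big(1+O\big(\sqrt{\epsilon\log(1/\epsilon)}\big)\Big)\frac{(\lambda+1)^2}{\lambda+m},$$
where the implied constant is absolute.

(ii) Without (A1), a variant has competitive ratio at most $16\rho^*$.

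The main step is a bound on $F=\mathbb Ef(R)=\sum_jx_jw_j$.

**Lemma 4.** $F\ge p(1-\mu p)f(X^*)$.

*Proof.* Let $Z$ be the final value of $z_j$. Put

$$P=\int_0^Z\Psi(z)\,dz,\qquad s_j=x_jw_j-\int_{z_{j-1}}^{z_j}\Psi(z)\,dz,\qquad S=\sum_js_j.$$

Line 4 gives $s_j\ge0$, and $F=P+S$. Note that $1-p=\Lambda p$, and that $\Lambda P=\Psi(Z)$ whenever $Z\ge1/\Lambda$.

*Case 1: $Z=\beta$.* Since $\beta\ge1/\Lambda$ and $\Psi(\beta)=\tau U/L$,

$$F\ge P=\frac{\tau U}{\Lambda L}=p(1-\mu p)U\ge p(1-\mu p)f(X^*).$$

In the remaining cases $Z<\beta$. Continuity of $\Psi$ and maximality of $x_j$ then give

$$w_j\le c_j\Psi(Z)\quad\text{whenever }x_j<p. \tag{3.2}$$

By submodularity, $f(R\cup T)\le f(R)+\sum_{j\in T\setminus R}f(j|R_j)$ for every $T$. The event $j\notin R$ is independent of $R_j$, so

$$\mathbb Ef(R\cup T)\le F+\sum_{j\in T}(1-x_j)w_j. \tag{3.3}$$

*Case 2: $1/\Lambda\le Z<\beta$.* If $x_j=p$, then $pw_j\le s_j+pc_j\Psi(Z)$. Together with (3.2), this shows that $(1-x_j)w_j\le c_j\Psi(Z)+\Lambda s_j$ for every $j$. By Lemma 2(a) and (3.3),

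$$(1-\mu p)f(X^*)\le F+\Psi(Z)+\Lambda S=F+\Lambda(P+S)=F/p.$$

*Case 3: $Z<1/\Lambda$.* Here $\Psi(Z)=\tau$. Let $C=\{j\in X^*:x_j=p\}$ and $N=X^*\setminus C$. By (3.2) and (3.3),

$$\mathbb Ef(R\cup N)\le F+\tau c(N). \tag{3.4}$$

Condition on $Q=(R\setminus C)\cup N$, and apply Lemma 2(b) to $T\mapsto f(Q\cup T)$ on $C$. Then apply Lemma 2(a) to both resulting terms, and use (3.1):

$$\begin{aligned}
\mathbb Ef(R\cup N)&\ge(1-p)\,\mathbb Ef(Q)+p\,\mathbb Ef(R\cup X^*)\\
&\ge(1-\mu p)\big[(1-p)f(N)+pf(X^*)\big]\\
&\ge\tau c(N)+p(1-\mu p)f(X^*).
\end{aligned}$$

Comparison with (3.4) proves the claim. □

*Proof of Theorem 3.* The function $\beta\mapsto(\lambda+\beta)^2/(\lambda+m\beta)$ is increasing, so

$$\frac1{p(1-\mu p)}=\frac{(\lambda+\beta)^2}{\beta(\lambda+m\beta)}\le\frac{\rho^*}\beta. \tag{3.5}$$

It remains to compare $\mathbb Ef(X)$ with $F$. We use the contention resolution argument of [Feldman *et al.*, 2016].

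(i) Just before $j$ arrives, $X\subseteq R_j$. Hence the gain in step $j$ is at least

$$\mathbf 1[j\in R]\cdot\mathbf 1[c(R_j)\le1-\epsilon]\cdot\max\{0,f(j|R_j)\}.$$

The last two factors are nonincreasing functions of $R_j$. Harris's inequality says that such functions of independent bits are nonnegatively correlated. Therefore

$$\mathbb Ef(X)\ge\Pr[c(R)\le1-\epsilon]\cdot F.$$

The sum $c(R)$ has mean at most $\beta$, variance at most $\epsilon\beta$, and summands in $[0,\epsilon]$. With $\delta=\sqrt{\epsilon\log(1/\epsilon)}$, Bernstein's inequality gives

$$\Pr[c(R)>\beta+\delta]\le\exp\Big(-\frac{\delta^2}{2\epsilon(\beta+\delta/3)}\Big)\le\sqrt\epsilon.$$

Lemma 4 and (3.5) complete the proof of (i).

(ii) Take $\beta=1/4$. An initial fair coin decides whether line 6 admits only prices at most $1/2$ or only prices above $1/2$. In either case, an admitted impression $j$ fits in the budget whenever $c(R_j)\le1/2$. This event has probability at least $1/2$ by Markov's inequality. The argument above gives $\mathbb Ef(X)\ge F/4\ge f(X^*)/(16\rho^*)$. □

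**Function Evaluation.** For the recall objective with wear-out, $w_j$ is explicit:

$$w_j=\int\phi_j(t)\prod_i(1-x_i\phi_i(t))\,dt-\sum_{i<j}b_{ij}x_i,$$

where the product is over earlier impressions of the same user.

For general $f$, sampling suffices. Suppose that estimates $\hat w_j$ are used, and let $\eta=\sum_j|\hat w_j-w_j|$. Then $|P+S-F|\le p\eta$, and (3.3) holds for the estimates with an extra term $\eta$. The three cases of Lemma 4 lose at most $p\eta$, $2p\eta$ and $\eta$, respectively. Since $|f(j|R_j)|\le j\cdot\mathrm{OPT}$, averaging $\lceil j^6/\xi^2\rceil$ fresh samples gives $\mathbb E\eta\le2\xi\,\mathrm{OPT}$. Thus polynomially many evaluations suffice, at an additive loss of $2\xi\,\mathrm{OPT}$ for any $\xi>0$.

### 3.2 Bid Optimization Problem

Suppose first that $c_j$ is announced after every auction. Draw $u$ uniformly from $(0,1]$. If $u\le p$, $w_j\ge0$ and $f(j|X)\ge0$, bid the largest $c\ge0$ satisfying

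$$c\le1-c(X),\qquad z_{j-1}+cu\le\beta,\qquad c\,\Psi(z_{j-1}+cu)\le w_j.$$

Otherwise, do not bid. The bid wins exactly when $u\le x_j$ and the other tests in line 6 succeed. After the announcement, $x_j$ can be computed. Hence Theorem 3(i) carries over to bidding.

Without announcements, we use Algorithm 2. It needs at most one marginal evaluation per impression and observes only the prices that it pays. Its parameters $p,\tau,\Lambda$ are specified anew below.

> **Algorithm 2** (bidding)
>
> 1. $X=\emptyset$, $P=0$.
> 2. **for** $j=1,2,\dots$ **do**
> 3. &emsp;$\Psi_j=\max\{\tau,\Lambda P\}$.
> 4. &emsp;**if** $c(X)\le1-\epsilon$ **then**, with probability $p$, bid $f(j|X)/\Psi_j$ (a negative bid is omitted).
> 5. &emsp;**if** the auction is won **then** add $j$ to $X$ and add $c_j\Psi_j$ to $P$.
> 6. **return** $X$

For $\ell\ge1$, put $\Lambda(\ell)=(e^{\epsilon\ell/(1-\epsilon)}-1)/\epsilon$. Then $\Lambda(\ell)\ge\ell$, and $\Lambda(\ell)=\ell+O(\epsilon\ell^2)$ when $\epsilon\le1/(2\ell)$.

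**Theorem 5.** Assume (A1) with $\epsilon<1$, and (A2). Algorithm 2 has the following competitive ratios.

(i) Let $f$ be monotone with curvature at most $\kappa$. With $p=1$, $\Lambda=\Lambda(\lambda)$ and $\tau=L\Lambda/(\Lambda+\kappa)$, the ratio is at most $\Lambda+\kappa$.

(ii) Let $f$ be $m$-monotone with $m>0$. With $p=1$, $\Lambda=\Lambda(\lambda)$ and $\tau=mL\Lambda/(\Lambda+1)$, the ratio is at most $(\Lambda+1)/m$.

(iii) Let $m=0$. With $\Lambda=\Lambda(\lambda+\log2)$, $p=1/(\Lambda+1)$ and $\tau=L/2$, the ratio is at most
$$\frac{\Lambda+1}{\Lambda-1}\Big(\Lambda+2+\Lambda\sqrt{\epsilon(\Lambda+1)}\Big).$$
This is $\lambda+O(1)$ when $\epsilon\le(\lambda+\log2)^{-3}$.

*Proof.* The output is feasible by (A1). Let $d_j$ be the value of $f(j|X)$ when $j$ arrives, and put $s_j=d_j-c_j\Psi_j$. For the final $X$ and $P$, let $S=\sum_{j\in X}s_j$ and $\Psi=\max\{\tau,\Lambda P\}$. Then $f(X)=P+S$ and $\Psi_j\le\Psi$.

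Call a run *exhausted* if finally $c(X)>1-\epsilon$. Write $\Lambda=\Lambda(\ell)$, and consider $H(y)=\int_0^y\Lambda\,dt/\max\{\tau,\Lambda t\}$. Winning $j$ increases $H(P)$ by at least

$$\int_0^{c_j\Psi_j}\frac{\Lambda\,dt}{\Psi_j+\Lambda t}=\log(1+\Lambda c_j)\ge\frac{c_j}\epsilon\log(1+\Lambda\epsilon)=\frac{c_j\ell}{1-\epsilon}.$$

An exhausted run therefore has $H(P)>\ell\ge1$, which means

$$\Lambda P>\tau e^{\ell-1}. \tag{3.6}$$

In (i) and (ii), the bounds for an exhausted run follow from (3.6), $f(X)\ge P$ and $f(X^*)\le U$. For these two parts we may thus assume that $d_j<c_j\Psi$ for every $j\notin X$.

(i) Put $A=X\cap X^*$, $Y=X\setminus X^*$ and $N=X^*\setminus X$. If $\Psi=\Lambda P$, submodularity and curvature give

$$\begin{aligned}
f(X^*)&\le f(X\cup X^*)-(1-\kappa)\sum_{j\in Y}d_j\\
&\le\sum_{j\in A}d_j+\kappa\sum_{j\in Y}d_j+\Psi c(N)\\
&\le\Psi+\kappa P+S\le(\Lambda+\kappa)f(X).
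\end{aligned}$$

Now let $\Psi=\tau$. If $N=\emptyset$, then $f(X)\ge f(X^*)$. Otherwise, (A2) gives $f(N|X)<\tau c(N)\le\frac{\Lambda}{\Lambda+\kappa}f(N|A)$. Hence

$$\frac\kappa{\Lambda+\kappa}f(N|A)<f(N|A)-f(N|X)=f(Y|A)-f(Y|X^*)\le\kappa f(Y|A).$$

Thus $\kappa>0$, and $f(X^*)=f(A)+f(N|A)\le f(A)+(\Lambda+\kappa)f(Y|A)\le(\Lambda+\kappa)f(X)$.

(ii) We have $mf(X^*)\le f(X\cup X^*)\le f(X)+\Psi c(X^*)$. If $\Psi=\Lambda P$, the last term is at most $\Lambda f(X)$. If $\Psi=\tau$, it is at most $mf(X^*)\Lambda/(\Lambda+1)$ by (3.1). Both cases give the claim.

(iii) Let $C$ be the set of impressions that pass the budget test in line 4 and have $s_j\ge0$. Membership of $j$ in $C$ is determined before its coin is tossed. Thus $S'=\sum_{j\in C\setminus X}s_j$ satisfies $\mathbb ES'=\Lambda\,\mathbb ES$. Define

$$D=f(X^*)+f(X)-f(X\cup X^*),\qquad M=\sum_{j\in C:\ \Psi_j=\tau}c_j\tau\big(\Lambda\mathbf 1[j\in X]-\mathbf 1[j\notin X]\big).$$

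Submodularity gives $D\ge0$. Let $\mathcal E$ be the event $\Lambda P>\tau$. We claim that every run satisfies

$$f(X^*)\le\Lambda P+S'+2D-M\mathbf 1_{\mathcal E^c}. \tag{3.7}$$

An exhausted run lies in $\mathcal E$ and has $\Lambda P>U$ by (3.6), so (3.7) holds. In any other run in $\mathcal E$, we have $f(X\cup X^*)\le f(X)+\Lambda P+S'$, which also gives (3.7).

Outside $\mathcal E$, all thresholds equal $\tau$, and $\tau c(C\setminus X)=\Lambda P-M$. With $N=X^*\setminus C$, submodularity gives

$$f(X^*)\le D+\tau c(N)+\tau c(C\setminus X)+S'.$$

Submodularity applied to $X\cup N$ and $X^*$, followed by (3.1), gives

$$D\ge f\big((X\cap X^*)\cup N\big)-f(N|X)\ge(L-\tau)c(N)=\tau c(N).$$

This proves (3.7).

The summands of $M$ are martingale differences, so $\mathbb EM=0$ and

$$\mathbb EM^2=\Lambda\tau^2\,\mathbb E\sum_{j\in C:\ \Psi_j=\tau}c_j^2\le\epsilon\tau\Lambda(\Lambda+1)\,\mathbb EP.$$

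Also, $\Pr[\mathcal E]\le\Lambda\,\mathbb EP/\tau$. By Cauchy–Schwarz,

$$-\mathbb E[M\mathbf 1_{\mathcal E^c}]=\mathbb E[M\mathbf 1_{\mathcal E}]\le\Lambda\sqrt{\epsilon(\Lambda+1)}\,\mathbb EP.$$

Finally, Lemma 2(a) gives $\mathbb ED\le pf(X^*)+\mathbb Ef(X)$. Take expectations in (3.7) and use $1-2p=(\Lambda-1)/(\Lambda+1)$. □

Under the original assumptions of Maehara et al., $\kappa=1-L/U$ is always a valid curvature bound. As $\epsilon\to0$, part (i) therefore lowers their curvature-free ratio from $(2-L/U)\lambda$ to $\lambda+1-L/U$.

## 4 Lower Bound

The following bounds hold with known prices and unlimited computation.

**Theorem 6.** Fix $0<L\le U$, $m\in[0,1]$ and $\epsilon\in(0,1]$. On $m$-monotone instances satisfying (A1) and (A2), every randomized algorithm has competitive ratio at least $\rho^*$. Every deterministic algorithm has ratio at least $(\lambda+1)/m$, read as $\infty$ for $m=0$. This remains true if $L\le f(j)/c_j\le U$ for all $j$ and $f$ is additive on some optimal solution.

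The last two properties imply (A2). We first treat monotone objectives. Each useful impression is hidden among indistinguishable ones, in the spirit of [Feldman *et al.*, 2020].

**Lemma 7.** For $0<\rho<\lambda+1$, there is a finite family $\mathcal H$ of monotone submodular instances with the following properties.

(a) All prices are at most $\epsilon$, and $L\le h(j)/c_j\le U$ for every $h\in\mathcal H$ and every $j$.

(b) Each $h\in\mathcal H$ is additive on some optimal solution of minimum price.

(c) Every randomized algorithm has $\mathbb Eh(X)<\mathrm{OPT}(h)/\rho$ for some $h\in\mathcal H$.

*Proof.* We may assume $\rho>1$. Choose $\rho<\sigma<\alpha<\lambda+1$. Put $v_0=0$, and for $1\le i\le n$ put

$$v_i=U(\alpha/\sigma)^{i-n},\qquad t_i=\min\{1,v_i/L\}.$$

Choose integers $n$ and $k\ge\max\{2,1/\epsilon\}$ so large that $v_1\le L/\alpha$ and

$$\frac{\lambda-\alpha v_1/L}{\alpha-1}>\frac k{k-1}. \tag{4.1}$$

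Finally, choose an integer $W$ with $Uk/(t_1W)<v_1(1/\rho-1/\sigma)$.

*Construction.* There are $n$ levels, each with $k$ rounds. Every round of level $i$ has $W$ impressions of price $t_i/k$, one of which is *marked*.

On an auxiliary probability space, give each impression $j$ of round $a$ an independent Bernoulli variable $\xi_j$ of mean $1/(k-a+1)$. Let $\Omega_j$ be the event that $\xi_j=1$ while the variables of all marked impressions in earlier rounds of the same level are $0$. Then $\Pr[\Omega_j]=1/k$. The events of the $k$ marked impressions of a level partition the space.

An impression $j$ of level $i$ covers $[0,v_i]\times\Omega_j$, and $h(X)$ is the product measure of the union covered by $X$. The family $\mathcal H$ consists of all prefixes ending with a complete level, under all markings.

At level $i$, we have $h(j)/c_j=\max\{L,v_i\}$, which proves (a). The prefix ending at level $i$ has optimum $v_i$, attained additively at price $t_i$ by the marked impressions of that level. Any set of value $v_i$ needs $k$ impressions of level $i$. This proves (b).

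*Value of the algorithm.* Choose the marks independently and uniformly. Nothing revealed through the end of a round depends on that round's mark. The algorithm takes at most $k/t_1$ impressions, so it takes a marked one with probability at most $k/(t_1W)$.

Suppose that it takes no marked impression, and that it takes $n_l$ impressions at level $l$. In the auxiliary space, let $\omega$ be the first round of level $l$ whose marked variable is $1$. Given $\omega$, the events of the chosen impressions are independent. One from round $a$ fails with probability

$$1-\frac{\mathbf 1[a\le\omega]}{k-a+1}.$$

These are nonnegative nonincreasing functions of $\omega$, each with mean $1-1/k$. By Chebyshev's association inequality, all $n_l$ events fail with probability at least $(1-1/k)^{n_l}$. Levels are independent, so the value after level $i$ is at most

$$\sum_{l\le i}(v_l-v_{l-1})\big(1-(1-1/k)^{n_l+\dots+n_i}\big).$$

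This expression is nonnegative and concave in $(n_l)$. Put $y_l=-\log(1-1/k)\,\mathbb En_l$, where the expectation is over all runs. By Jensen's inequality, the expected value after level $i$ is at most $g_i+Uk/(t_1W)$, where

$$g_i=\sum_{l\le i}(v_l-v_{l-1})\big(1-e^{-(y_l+\dots+y_i)}\big).$$

The budget constraint gives $\sum_it_iy_i\le k/(k-1)$.

*Required budget.* If (c) fails, then $g_i\ge v_i/\sigma$ for all $i\ge1$. Since $v_i-g_i=e^{-y_i}(v_i-g_{i-1})$, with $g_0=0$,

$$y_i=\int_{g_{i-1}}^{g_i}\frac{dg}{v_i-g}.$$

For $i\ge2$ and $g$ in this interval, we have $g<v_i\le\alpha g$. The function $v\mapsto\min\{1,v/L\}/(v-g)$ is decreasing for $v>g$. Moreover, $g_1\le v_1$ and $g_n\ge U/\alpha$. Hence

$$\sum_it_iy_i\ge\int_{v_1}^{U/\alpha}\frac{\min\{1,\alpha g/L\}}{(\alpha-1)g}\,dg=\frac{\lambda-\alpha v_1/L}{\alpha-1}.$$

This contradicts (4.1). □

For $m<1$, we place tiny *probe* impressions before these instances. A competitive algorithm must accept some probe often, and that probe then reduces the value of all later impressions.

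*Proof of Theorem 6.* Lemma 7 settles $m=1$, so let $\mu>0$. Put $p=1/(\lambda+1)\le1/2$, so that $1/\rho^*=p(1-\mu p)$. Suppose that an algorithm has ratio $\Gamma<\rho^*$. Choose $\rho$ with $\Gamma(1-\mu p)<\rho<\lambda+1$, and take the family $\mathcal H$ for $\rho$. Choose $\delta>0$ smaller than each of the following:

- $\epsilon L$;
- $\mu$ times the least positive difference between two values of a function in $\mathcal H$;
- $\big(1/\Gamma-(1-\mu p)/\rho\big)\min_{h\in\mathcal H}\mathrm{OPT}(h)$.

*Probes.* Choose $\eta\in(0,1)$, an integer $n$, and $0<\gamma\le\mu\eta(1-\eta)^n$ such that

$$\gamma+\frac\eta2+\frac1{n\eta}<\frac1\Gamma-\frac1{\rho^*}. \tag{4.2}$$

Take positive weights $u_1,\dots,u_n$ with total at most $\delta$ and $\sum_{l<i}u_l\le\gamma u_i$. Probe $i$ has price $u_i/L$. For a set $T$ of probes, let $\chi_i=\mathbf 1[i\in T]$, $A_0=0$ and $A_i=(1-\eta)A_{i-1}+\eta\chi_i$. Define

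$$g(T)=\sum_iu_i\chi_i(1-\mu A_{i-1}).$$

This is a quadratic function with nonpositive cross terms, so it is submodular. It is $m$-monotone by Proposition 1.

If $i$ is the last element of $T$ and $|T|\ge2$, then $A_{i-1}\ge\eta(1-\eta)^n$, and so $g(T)\le u_i=g(i)$. Thus the instance consisting of the first $i$ probes has the optimal solution $\{i\}$ and is admissible.

Now let $\chi_i$ describe the algorithm's choices. Competitiveness on this prefix gives

$$\mathbb E[\chi_i(1-\mu A_{i-1})]\ge1/\Gamma-\gamma. \tag{4.3}$$

Let $\Phi(a)=a-\mu a^2/2$. Substituting $\chi_i=A_{i-1}+(A_i-A_{i-1})/\eta$ gives the identity

$$\chi_i(1-\mu A_{i-1})=A_{i-1}(1-\mu A_{i-1})+\frac{\Phi(A_i)-\Phi(A_{i-1})}\eta+\frac{\mu(A_i-A_{i-1})^2}{2\eta}.$$

Suppose that every probe is accepted with probability at most $p$. Then $\mathbb EA_{i-1}\le p$. The function $a(1-\mu a)$ is concave, and it is increasing on $[0,1/2]$, so the first term has expectation at most $1/\rho^*$. The second term telescopes, with $0\le\Phi\le1$, and the third is at most $\eta/2$. Averaging over $i$ contradicts (4.2) and (4.3). Hence some probe $j_0$ is accepted with probability $q>p$.

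*Combination.* Follow the probes by an instance $h\in\mathcal H$. For a set $T$ of probes and a set $Y$ of later impressions, put

$$f(T\cup Y)=g(T)+(1-\mu\chi_{j_0})h(Y).$$

The second term is submodular, because $h$ is monotone submodular and does not involve $j_0$. Proposition 1, with $H=\sum_iu_i\chi_i+h$, shows that $f$ is nonnegative and $m$-monotone. All singleton efficiencies lie in $[L,U]$.

By the choice of $\delta$, every optimal solution avoids $j_0$ and has $h(Y)=\mathrm{OPT}(h)$. Replace its $Y$ by the solution in Lemma 7(b), and keep only its last probe, if any. This gives an optimal solution on which $f$ is additive. The combined instance is therefore admissible.

If $1-\mu q>0$, reweight the law of the algorithm's state after the probes by $(1-\mu\chi_{j_0})/(1-\mu q)$. Continuing from this state defines a randomized online algorithm for $\mathcal H$. By Lemma 7(c), some $h$ then satisfies

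$$\mathbb Ef(X)\le\delta+(1-\mu q)\frac{\mathrm{OPT}(h)}\rho<\frac{\mathrm{OPT}(h)}\Gamma\le\frac{\mathrm{OPT}(f)}\Gamma.$$

If $1-\mu q=0$, the same chain holds directly. This is a contradiction.

Finally, suppose that a deterministic algorithm has a finite ratio $\Gamma$ with $\Gamma m<\lambda+1$. Choose $\Gamma m<\rho<\lambda+1$, and choose $\delta$ as above with $m$ in place of $1-\mu p$. Use a single probe. The algorithm must accept it, so $q=1$, and the combination step again gives a contradiction. □

Theorems 3, 5(ii) and 6 give the following.

**Corollary 8.** For the known-price problem with $m$-monotone objectives under (A1) and (A2), the optimal competitive ratios converge as $\epsilon\to0$ to the values below.

| Objective | Randomized | Deterministic |
|---|---|---|
| Monotone | $\lambda+1$ | $\lambda+1$ |
| $m$-monotone, $0<m<1$ | $(\lambda+1)^2/(\lambda+m)$ | $(\lambda+1)/m$ |
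| No monotonicity | $\lambda+2+1/\lambda$ | $\infty$ |

## 5 Related Work

**Bid Optimization Problem.** [Zhou *et al.*, 2008] proved that $\lambda$ is the optimal ratio for additive objectives with small prices. The exponential threshold and its conversion into second-price bids are theirs. [Maehara *et al.*, 2018] extended the method to monotone submodular objectives. The value $\lambda+\kappa$ appears in [Sadeghi *et al.*, 2019], for fractional solutions with efficiency bounds on all items. Theorem 5(i) attains it with indivisible impressions under (A2).

**Online Non-monotone Submodular Maximization.** [Gupta *et al.*, 2010] obtained a constant ratio for adversarial arrivals under a cardinality constraint when the optimal value is given. [Buchbinder *et al.*, 2015] proved that $4$ is optimal for the unconstrained problem without preemption. Our probe argument is a relative of that lower bound. It extracts a frequently accepted element, which lets us combine the two sources of hardness. Limiting acceptance probabilities to handle non-monotonicity is a known device; see [Feldman *et al.*, 2018] for streaming and [Amanatidis *et al.*, 2020] for offline knapsack problems. We know of no earlier tight ratio for the non-monotone problem with a budget and irrevocable adversarial arrivals.

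## 6 Conclusion

We removed monotonicity from the theorem of Maehara et al. and restricted its efficiency assumption to one optimal solution. For small prices, we determined the optimal randomized and deterministic ratios for every efficiency range and every monotonicity ratio.

Three questions are not settled here. First, our lower bound uses the freedom allowed by (A2), so it does not give the optimal ratio under the original assumptions or for a fixed curvature $0<\kappa<1$. Second, for non-monotone objectives with unannounced prices, our randomized bidder is optimal only up to an additive constant. Third, we have not optimized the factor $16$ for large prices.
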